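# A note on oracle efficiency with large collinear groups: a conditionally sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive group lasso matches the *oracle* at each fixed coefficient vector. We ask how much collinearity a computable method can tolerate if it must match the oracle's prediction risk at all coefficient vectors at once. Consider Gaussian regression with known variance and $p\to\infty$ orthonormalized factors of size $m\gg\log p$, where the Gram matrix has smallest eigenvalue at least $1/\kappa$. We construct a polynomial-time adaptive group lasso whose risk, at every nonzero coefficient vector, is at most $\{1+o(1)\}\max\{1,(2\kappa\log p/m)^{1/2}\}$ times the oracle risk. Under a hardness conjecture for sparse principal component analysis with a negative, equal-sign spike, no polynomial-time estimator improves this factor, including its constant, in a very sparse regime with $\kappa$ of order $m/\log p$. In that regime, oracle efficiency is therefore computationally feasible up to $\kappa\sim m/(2\log p)$ and, under the conjecture, no further.

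## 1. Introduction

The group lasso (Yuan and Lin, 2006, gLasso) selects whole factors in a regression model. Following Zou (2006), Wang and Leng (2008) gave each factor its own data-driven penalty. They proved that the resulting adaptive group lasso (agLasso) has the same limiting distribution as the *oracle*, which is least squares on the relevant factors. Wei and Huang (2010) extended the selection theory to high dimensions. Such results need the relevant coefficients to be well separated from zero. Without that separation, Leeb and Pötscher (2008) showed that in fixed dimension every consistent selector has unbounded maximal risk relative to least squares.

This obstacle disappears when the factor size $m$ is much larger than $\log p$, where $p$ is the number of factors. For orthogonal designs one can then use blockwise James–Stein shrinkage (see Cai, 1999). For arbitrary designs, exponential weighting over all submodels attains the oracle risk asymptotically, uniformly in the coefficients (Leung and Barron, 2006; Rigollet and Tsybakov, 2012). No polynomial-time implementation of it is known. The standard bounds for gLasso are of the oracle order multiplied by an inverse restricted eigenvalue (Huang and Zhang, 2010; Lounici et al., 2011), and the bounds of van de Geer et al. (2011) for the adaptive lasso are of the same order as those for the lasso.

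Some dependence on the design appears to be unavoidable. Zhang et al. (2014) and Lin et al. (2026) gave conditional lower bounds for algorithms with sparse output. Kelner et al. (2024) and Buhai et al. (2024) treated unrestricted estimators by reduction from negatively spiked sparse principal component analysis. These results concern orders of magnitude for individual variables. They do not locate the point at which a computable group selection method must stop being as efficient as the oracle.

We locate that point for Gaussian errors with known variance, full-rank designs and $m\gg\log p\to\infty$. Let $s$ be the number of relevant factors, so that the oracle risk is $sm$ in units of the error variance. Let $1/\kappa$ be a lower bound on the smallest eigenvalue of the Gram matrix. We propose a split adaptive group lasso (sagLasso) with risk at most

$$\{1+o(1)\}\,s\max\big\{m,\sqrt{2\kappa m\log p}\,\big\}. \tag{1.1}$$

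The bound needs no minimum signal strength, and the method does not use $s$. Collinearity thus has no first-order cost until $\kappa$ reaches $m/(2\log p)$. We then prove that (1.1), with its constant, is optimal among polynomial-time estimators. This converse assumes Conjecture 1 below. It is proved in the regime (3.2), where in particular $\log s\ll\log p$ and $m\ll s$, for $\kappa$ of order $m/\log p$.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives an analytical comparison with gLasso. Proofs are collected in the Appendix.

## 2. Split adaptive group lasso

### 2.1. Model and notations

We observe

$$Y=\sum_{j=1}^pX_j\beta_j+e=X\beta+e,\qquad e\sim N(0,I_n), \tag{2.1}$$

where the known error variance has been scaled to one. The fixed matrix $X$ has full column rank $d=\sum_jd_j$. Each factor is orthonormalized, so $X_j^\top X_j=I_{d_j}$. Write $G=X^\top X$, $m=\min_jd_j$ and $d_A=\sum_{j\in A}d_j$. The least squares estimator is $\tilde\beta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

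The relevant set is $S=\{j:\beta_j\ne0\}$, and we assume $s=|S|\ge1$. The risk of an estimator $\hat\mu$ of the mean is $E\|\hat\mu-X\beta\|^2$. The oracle has risk $d_S$.

We measure collinearity by any positive numbers $\kappa_1,\dots,\kappa_p$ such that

$$D=\operatorname{diag}(\kappa_1^{-1}I_{d_1},\dots,\kappa_p^{-1}I_{d_p})\preceq G. \tag{2.2}$$

The choice $\kappa_j=1/\lambda_{\min}(G)$ is always available.

### 2.2. The sagLasso estimator

The agLasso weights are negative powers of $\|\tilde\beta_j\|$. We also use the direction of the pilot estimate, and for this purpose we first make the pilot independent of the remaining data. Let $Z=(Z_1,\dots,Z_p)=(G-D)^{1/2}$, draw an independent $\zeta\sim N(0,I_{2d})$, and set

$$\bar X=\begin{pmatrix}Z\\ D^{1/2}\end{pmatrix},\qquad \bar Y=\bar X\tilde\beta+(I-\bar XG^{-1}\bar X^\top)\zeta .$$

Then $\bar X^\top\bar X=G$, $\bar X^\top\bar Y=X^\top Y$ and $\bar Y\sim N(\bar X\beta,I_{2d})$. Hence $\bar Y$ consists of the independent blocks

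$$V\sim N(Z\beta,I_d),\qquad U_j\sim N(\kappa_j^{-1/2}\beta_j,I_{d_j}),\quad j=1,\dots,p.$$

This splitting is borrowed from the theory of fixed-design knockoffs (Barber and Candès, 2015; Li and Fithian, 2021; Sarkar and Tang, 2022).

Given a set $A$ of *released* factors, let $b(A)$ minimize

$$Q_A(b)=\frac12\|V-Zb\|^2+\frac12\sum_{j\in A}\|U_j-\kappa_j^{-1/2}b_j\|^2+\sum_{j\notin A}\lambda_j\|b_j\|. \tag{2.3}$$

Let $X^A$ be $\bar X$ with the blocks $\kappa_j^{-1/2}I_{d_j}$, $j\notin A$, replaced by zero. Up to a constant, (2.3) is the weighted group lasso objective for $(X^A,\bar Y)$ with zero weights on $A$. Its fitted vector $X^Ab(A)$ is unique, and so are the scores $g_j(A)=Z_j^\top\{V-Zb(A)\}$. For a tuning parameter $L$, the procedure is as follows.

1. Start from $A=\{j:\|U_j\|>\sqrt{d_j}+\sqrt{2L}\}$.
2. Minimize (2.3), and add to $A$ every $j\notin A$ with $U_j^\top g_j(A)>\lambda_j\sqrt{2L}$. Repeat until no factor is added, and call the final set $\hat A$.
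3. Return $\hat\beta=G^{-1}\bar X^\top X^{\hat A}b(\hat A)$.

Removing penalties in stages is familiar from Zhang (2010). What differs here is the release rule. The quantity $\beta_j^\top g_j(A)$ turns out to bound the contribution of an unreleased factor to the prediction error. For fixed $A$, the statistic $\kappa_j^{1/2}U_j^\top g_j(A)$ estimates it without bias, with conditional standard deviation at most $\kappa_j^{1/2}\lambda_j$. A factor is therefore released when penalizing it does significant harm.

The selected model is $\hat A$. When weak factors are present, $\hat\beta$ need not vanish outside $\hat A$. The method solves at most $p+1$ group lasso problems. As is customary, we count each of these as a polynomial-time step and ignore numerical tolerance.

### 2.3. Tuning parameter selection

Choose $\epsilon\in(0,1/2]$ and $L$, and define the penalties, so that

$$\max\Big\{\epsilon^{-2},\ \log\frac{d}{\epsilon^2m}\Big\}\le L\le\epsilon^2m,\qquad \lambda_j^2=(1+5\epsilon)d_j. \tag{2.4}$$

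This is possible only when the factors are large. If all $d_j=m$, $p\to\infty$ and $\log p=o(m)$, we take

$$\epsilon=\max\{(\log p)^{-1/2},(2\log p/m)^{1/2}\},\qquad L=\log(p/\epsilon^2). \tag{2.5}$$

Then (2.4) eventually holds, $\epsilon\to0$ and $L\sim\log p$.

## 3. Theoretical properties

The first two results are unconditional and hold in finite samples.

**Theorem 1** (*Uniform Risk Bound*). *Assume (2.1), (2.2) and (2.4). There is an absolute constant $C$ such that, for every $\beta\ne0$,*

$$E\|X(\hat\beta-\beta)\|^2\le(1+C\epsilon)\sum_{j\in S}\max\big\{d_j,\sqrt{2\kappa_jd_jL}\,\big\}. \tag{3.1}$$

A released factor costs about $d_j$, as it does for the oracle. A relevant factor that is never released costs at most about $(2\kappa_jd_jL)^{1/2}$. Consequently the risk is at most $(1+C\epsilon)d_S$ whenever $\kappa_j\le d_j/(2L)$ for the relevant factors. The classical oracle property is retained as well.

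**Theorem 2** (*Oracle Property*). *Under the conditions of Theorem 1, $P(\hat A\not\subseteq S)\le4spe^{-L}$. If in addition $\|\beta_j\|^2\ge16\kappa_j\sqrt{d_jL}$ for all $j\in S$, then with probability at least $1-3pe^{-L}$ we have $\hat A=S$ and $\hat\beta$ equals the oracle estimator.*

We next ask whether the second term in (3.1) can be reduced. Algorithms may use real arithmetic, Gaussian random numbers and constants that depend on the problem size.

The hardness assumption concerns a matrix with $N=s^3$ columns and $r$ rows. Under $H_0$, the rows are independent $N(0,I_N)$ vectors. Under $H_1$, a set $K$ of $s$ columns is drawn uniformly. Given $K$, the rows are independent with law

$$N\big(0,\ I_N-(s-1)s^{-2}1_K1_K^\top\big).$$

Thus the entries indexed by $K$ have a sum with variance $1$ instead of $s$.

**Conjecture 1.** *Fix $\vartheta\in(0,1)$ and let $r\le s^{2-\vartheta}$. For every test running in time $\exp(s^{o(1)})$, the sum of the two error probabilities stays bounded away from zero as $s\to\infty$.*

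Kelner et al. (2024) and Buhai et al. (2024) make corresponding assumptions for a randomly signed spike. We need equal signs, and we do not know how to derive our version from theirs. It is supported by the same low-degree evidence, as we verify at the end of the Appendix.

Now let all $d_j=m$. Define $\mathcal R(\hat\mu)$ as the supremum of $E\|\hat\mu-X\beta\|^2/(sm)$ over all designs with $n\le2pm$ and $\lambda_{\min}(G)\ge1/\kappa$, and over all $\beta$ with $s$ relevant factors. The estimator may know $s$ and $\kappa$, and it need not be sparse. We let $s\to\infty$ with

$$\log s=o(\log p),\quad \log p=s^{o(1)},\quad \log p=o(m),\quad m\le s^{1-2\vartheta},\quad \frac{2\kappa\log p}{m}\to\Lambda^2, \tag{3.2}$$

where $\vartheta\in(0,1/2)$ is fixed. One example is $\log p\sim\log^2s$ and $m\sim\sqrt s$.

**Theorem 3** (*Computational Lower Bound*). *Assume Conjecture 1, and assume (3.2) with $0<\Lambda<\infty$. Then every polynomial-time estimator satisfies $\liminf\mathcal R(\hat\mu)\ge\Lambda$.*

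Every estimator has $\mathcal R\ge1$, since $sm$ is the minimax risk even when $S$ is known. Combining this fact with Theorems 1 and 3 gives the exact limit.

**Corollary 1** (*Sharp Threshold*). *Under the assumptions of Theorem 3, every polynomial-time estimator satisfies $\liminf\mathcal R\ge\max(1,\Lambda)$, and sagLasso with $\kappa_j=\kappa$ and tuning (2.5) satisfies $\mathcal R\to\max(1,\Lambda)$. In particular, polynomial-time oracle efficiency is possible if and only if $\Lambda\le1$.*

The threshold is purely computational. Leung and Barron (2006) showed that an exponentially weighted mixture of $M$ least squares fits has risk at most that of the best fit plus $4\log M$. Taking $M=\binom ps$ gives $\mathcal R\le1+4\log p/m\to1$ for every $\kappa$.

## 4. A comparison with gLasso

The following example is of a well-known type (see Zhang et al., 2017). Let $s$ be even, and arrange the relevant factors in pairs with $X_{2i-1}^\top X_{2i}=(1-1/\kappa)I_m$. Let all other pairs of factors be orthogonal, so that $\lambda_{\min}(G)=1/\kappa$. Apply gLasso with a common nonrandom penalty $\lambda$, and let $m\to\infty$.

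If $\lambda\le\sqrt m/2$, each irrelevant factor contributes $E\{(\chi_m^2)^{1/2}-\lambda\}_+^2\ge\{1/4-o(1)\}m$ to the risk. Otherwise take $\beta_{2i-1}=-\beta_{2i}=tu$, where $\|u\|=1$ and $t\to\infty$. On each pair, the difference between the gLasso and least squares estimates tends to $-\kappa\lambda(u,-u)$. By Fatou's lemma, the limiting risk of the pair is at least $2\kappa\lambda^2$. Hence gLasso has

$$\mathcal R\ge\{1/4-o(1)\}\min(\kappa,\ p/s-1).$$

In regime (3.2) with $0<\Lambda\le1$, this lower bound diverges at rate $m/\log p$, while sagLasso has $\mathcal R\to1$.

## Appendix

We use the inequality $P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$ of Laurent and Massart (2000). Its threshold is at most $(\sqrt k+\sqrt{2x})^2$, and also at most $(1+\epsilon)k+3x/\epsilon$.

**Proof of Theorem 1.** Put $\bar e=\bar Y-\bar X\beta$, $\xi_j=U_j-\kappa_j^{-1/2}\beta_j$ and $h_j=(2\kappa_jd_jL)^{1/2}$. Condition (2.4) gives

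$$m\ge\epsilon^{-4},\qquad pe^{-L}\le de^{-L}/m\le\epsilon^2,\qquad (\sqrt{d_j}+\sqrt{2L})^2\le(1+4\epsilon)d_j.$$

For $j\notin A$, the optimality conditions for (2.3) give

$$\|g_j(A)\|\le\lambda_j,\qquad g_j(A)^\top b_j(A)=\lambda_j\|b_j(A)\|. \tag{A.1}$$

*Step 1: irrelevant factors.* Let $\hat A^B$ be the final set when the factors in $B$ are never allowed to be released. For $j\notin B$, the run with $B\cup\{j\}$ is independent of $U_j$. It coincides with the run with $B$ until the latter releases $j$.

Let $f=\max_{B\subseteq S^c}E|\hat A^B\setminus S|$, and take $B\subseteq S^c$ and $j\notin S\cup B$. The run with $B\cup\{j\}$ makes at most $s+f+1$ fits in expectation. Conditionally on that run, $U_j$ passes the release test at any one fit with probability at most $e^{-L}$, by (A.1). The same bound holds for the initial test. Therefore

$$P(j\in\hat A^B)\le(s+f+2)e^{-L}.$$

Summing over $j$ gives $f\le\epsilon^2(s+f+2)$, so $s+f+2\le4s$. It follows that

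$$P(j\in\hat A)\le4se^{-L}\ \ (j\notin S),\qquad E|\hat A\setminus S|\le4\epsilon^2s,\qquad Ed_{\hat A\setminus S}\le4\epsilon^2sm. \tag{A.2}$$

*Step 2: relevant factors that are not released.* Let $j\in S$. On the event $j\notin\hat A$ we have $\hat A=\hat A^{\{j\}}$, and the stopping rule gives

$$\beta_j^\top g_j(\hat A)\le\kappa_j^{1/2}\big\{\lambda_j\sqrt{2L}+|\xi_j^\top g_j(\hat A^{\{j\}})|\big\}.$$

By independence, the absolute value has mean at most $\lambda_j\le\epsilon\lambda_j\sqrt L$. Hence

$$E\big\{\beta_j^\top g_j(\hat A)I(j\notin\hat A)\big\}\le(1+5\epsilon)h_j\{P(j\notin\hat A)+\epsilon\}. \tag{A.3}$$

With $t_j=\|\beta_j\|^2/\kappa_j$, we also have

$$t_jP(j\notin\hat A)\le8\epsilon d_j. \tag{A.4}$$

This is trivial if $t_j\le8\epsilon d_j$. Otherwise, note that $\|U_j\|^2$ has mean $d_j+t_j$ and variance $2d_j+4t_j$. Chebyshev's inequality, applied to the initial test, bounds the left side by $8d_j/t_j+16\le\epsilon^{-1}+16\le8\epsilon d_j$.

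*Step 3: the loss for a given released set.* Write $A=\hat A$, $b=b(A)$, $g_j=g_j(A)$ and $u=X^A(b-\beta)$. The vector $\bar X\hat\beta$ is the projection of $X^Ab$ on the range of $\bar X$. Also, $(\bar X-X^A)\beta$ is orthogonal to the range of $X^A$. Thus

$$\|X(\hat\beta-\beta)\|^2\le\|u\|^2+\sum_{j\in S\setminus A}t_j. \tag{A.5}$$

The vector $(X_j^A)^\top(\bar e-u)$ equals $0$ for $j\in A$ and $g_j$ otherwise. Let $P_A$ project on the columns of $X_j^A$, $j\in A$, and put $u'=(I-P_A)u$. Then $P_Au=P_A\bar e$, and (A.1) yields

$$\|u\|^2=\|P_A\bar e\|^2+\|u'\|^2,\qquad \|u'\|^2=\bar e^\top u'-\sum_{j\notin A}\lambda_j\|b_j\|+\sum_{j\in S\setminus A}\beta_j^\top g_j. \tag{A.6}$$

For $J\subseteq A^c$, let $P_{A,J}$ project on the span of the vector $X^A\beta$ and the columns of $X_j^A$, $j\in A\cup J$. Put $T_{A,J}=\|(P_{A,J}-P_A)\bar e\|^2$. Choose $J$ to maximize $T_{A,J}-\sum_{j\in J}\lambda_j^2$. Comparison with the empty set gives

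$$T_{A,J}\ge(1+5\epsilon)d_J. \tag{A.7}$$

For $j\notin A\cup J$, the bound $\|X_j^A\|\le1$ and comparison with $J\cup\{j\}$ give

$$\|(X_j^A)^\top(I-P_{A,J})\bar e\|\le\|(P_{A,J\cup\{j\}}-P_{A,J})\bar e\|\le\lambda_j.$$

Consequently,

$$\bar e^\top u'=\bar e^\top(P_{A,J}-P_A)u'+\bar e^\top(I-P_{A,J})X^Ab\le T_{A,J}^{1/2}\|u'\|+\sum_{j\notin A}\lambda_j\|b_j\|.$$

Substituting in (A.6), we obtain

$$(1-\epsilon)\|u'\|^2\le\sum_{j\in S\setminus A}\beta_j^\top g_j+T_{A,J}/(4\epsilon). \tag{A.8}$$

*Step 4: the noise terms.* For any set $A$, let $x_A=s+L|A\setminus S|$. Both $\sum_Ae^{-x_A}$ and $\sum_Je^{-L|J|}$ are at most $\exp(\epsilon^2)$. A union bound gives a random variable $\Delta\ge0$ with $E\Delta\le3$ such that, for all disjoint $A$ and $J$,

$$\|P_A\bar e\|^2\le(1+\epsilon)d_A+3(x_A+\Delta)/\epsilon,$$

$$T_{A,J}\le(1+\epsilon)(d_J+1)+3(x_A+L|J|+\Delta)/\epsilon\le(1+4\epsilon)d_J+3(x_A+\Delta+1)/\epsilon.$$

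For the sets of Step 3, (A.7) now implies $T_{A,J}\le11\epsilon^{-2}(x_A+\Delta+1)$. By (A.2),

$$E(x_{\hat A}+\Delta+1)\le5s+4\epsilon^2sL\le9\epsilon^4sm.$$

Combining (A.2)–(A.6) and (A.8), the risk is at most

$$\sum_{j\in S}\big\{d_jP(j\in\hat A)+h_jP(j\notin\hat A)\big\}+C\epsilon\sum_{j\in S}\max(d_j,h_j).$$

This proves (3.1). □

**Proof of Theorem 2.** The first claim follows from (A.2). For the second, Birgé (2001, Lemma 8.1) gives

$$P\big\{\|U_j\|^2\le d_j+t_j-2\sqrt{(d_j+2t_j)L}\,\big\}\le e^{-L}.$$

The threshold here is at least $d_j+t_j/2-2\sqrt{d_jL}-4L$. This exceeds $(\sqrt{d_j}+\sqrt{2L})^2$ when $t_j\ge16\sqrt{d_jL}$, because $L\le d_j/4$. Each of the following events therefore has probability at least $1-pe^{-L}$:

- the initial set equals $S$;
- $U_j^\top g_j(S)\le\lambda_j\sqrt{2L}$ for all $j\notin S$;
- $\|(X_j^S)^\top(I-P_S)\bar e\|\le\lambda_j$ for all $j\notin S$.

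The first two imply $\hat A=S$. The oracle estimator $b^o$ is the same for $(X,Y)$ and $(\bar X,\bar Y)$, and the third event says that it minimizes $Q_S$. Hence $X^Sb(S)=\bar Xb^o$ and $\hat\beta=b^o$. □

**Proof of Theorem 3.** Suppose that a polynomial-time estimator has $\mathcal R\le a_0\Lambda$ along a subsequence, where $0<a_0<1$. On inputs outside the model we stop it at its time bound, returning zero if it has not finished. We construct a test that contradicts Conjecture 1.

Fix $a_0<a_1<a<1$ and $\theta>0$ with $a^2(1+\theta)^3<1$. Define

$$k=sm,\quad \omega=1+\frac1\theta,\quad q=\lceil a\Lambda\omega k\rceil,\quad \delta^2=\frac{1+\theta}{\kappa},\quad \gamma=\Big(\frac{\log p}{\theta m}\Big)^{1/2},\quad x_0=\frac{q}{k\omega^2\gamma}.$$

Thus $q\asymp k$ and $\delta\asymp\gamma\asymp1/x_0\to0$. The letter $c$ denotes positive constants that do not depend on $s$, and all claims are for large $s$.

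*Step 1: a distribution of regression problems.* Define a law $P^\circ$ as follows.

- Draw $\phi_0$ uniformly from the sphere of radius $\sqrt{qx_0}$ in $\mathbb R^k$, and then $\phi\sim N(\phi_0,2\gamma I_k)$.
- Draw the $q\times k$ matrix $W$ with independent rows $N(0,\{I+\phi\phi^\top/(\theta q)\}^{-1})$. Divide it into $s$ blocks $W_j$ of $m$ columns.
- Draw independently $y\sim N(W\phi/\sqrt q,I_q)$ and $\eta\sim N(\delta\phi,I_k)$.

Put

$$u=W^\top y/\sqrt q+\delta\eta,\qquad x=\|\phi\|^2/q,\qquad R=\|y\|^2/q,\qquad \psi=\tfrac q2\log(1+x/\theta).$$

Let $P^*$ have density proportional to $\exp(-\psi-\gamma\|u\|^2/2)$ with respect to $P^\circ$. The first term cancels the normalizing constant of $W$. The second is chosen to make the upper left entry of (A.11) vanish. Given $\phi_0$, the Lebesgue density of $P^*$ is proportional to

$$\exp\Big\{-\frac{\|\phi-\phi_0\|^2}{4\gamma}-\frac{\delta^2\|\phi\|^2}2-\frac{\omega\|W\phi\|^2}{2q}-\frac{\|W\|_F^2+\|y\|^2+\|\eta\|^2}2+\phi^\top u-\frac{\gamma\|u\|^2}2\Big\}. \tag{A.9}$$

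Under $P^\circ$ and given $\phi$, the rows of $W$ have covariance at most $I$, and $y\sim N(0,\{1+\theta x/(\theta+x)\}I)$. Standard chi-squared and Gaussian matrix tail bounds show that, for each fixed $t>0$, the inequalities

$$|x/x_0-1|\le t,\quad |R-1-\theta|\le t,\quad \|W\|\le2\sqrt q+\sqrt k,\quad \max_j\|W_j\|^2\le(1+t)q \tag{A.10}$$

fail with $P^\circ$-probability at most $e^{-cq}$. The same tail bounds and $\delta^2x_0\to0$ give $E^\circ\|u\|^2=O(q)$.

As a function of $\phi$, $\psi$ is Lipschitz with constant $\frac12\sqrt{q/\theta}$, and its conditional mean does not depend on $\phi_0$. Gaussian concentration gives $E^\circ\exp\{-2(\psi-E^\circ\psi)\}\le e^{\gamma q/\theta}$. For any event $B$, the Cauchy–Schwarz inequality and Jensen's inequality for the normalizing constant then give

$$P^*(B)\le P^\circ(B)^{1/2}\exp\{\gamma q/(2\theta)+\gamma E^\circ\|u\|^2/2\}=P^\circ(B)^{1/2}e^{o(q)}.$$

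So (A.10) also holds with $P^*$-probability tending to one.

We now check that $P^*$ yields a legitimate regression model. Let

$$M=\{(2\gamma)^{-1}+\delta^2\}I+\omega W^\top W/q.$$

When $\|W\|\le2\sqrt q+\sqrt k$, we have $M^{-1}\succ\gamma I$. Integrating $\phi$ out of (A.9) shows that the density of $(y,\eta)$ given $(\phi_0,W)$ is then proportional to

$$e^{-(\|y\|^2+\|\eta\|^2)/2}\int e^{\beta^\top u}\,\Pi(d\beta),\qquad \Pi=N\big(M^{-1}\phi_0/(2\gamma),\ M^{-1}-\gamma I\big).$$

This is a mixture of normal laws with mean $(W\beta/\sqrt q,\delta\beta)$ and identity covariance. The mixing law is absolutely continuous.

Place the $s$ blocks of $(W,\eta)$ at uniformly random positions among $p$. Fill the other positions with independent standard Gaussian blocks, obtaining $(W_{\rm all},\eta_{\rm all})$. Orthonormalize each factor of

$$\begin{pmatrix}W_{\rm all}/\sqrt q\\ \delta I_{pm}\end{pmatrix}$$

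to obtain $X$. Since $m+\log p=o(q)$, with probability tending to one

$$\lambda_{\min}(X^\top X)\ge\frac{\delta^2}{\max_{j\le p}\|W_j\|^2/q+\delta^2}\ge\frac1\kappa.$$

Finally, let $\tau=q^{-1/8}$, draw a standard Gaussian vector $\zeta$, and use the response

$$Y=(1-\tau^2)^{1/2}(y,\eta_{\rm all})+\tau\zeta.$$

Outside an event of vanishing probability, determined by the design and the positions, we can write $Y=X\beta+e$. Here $\beta$ has $s$ relevant factors, and $e\sim N(0,I)$ is independent of $(X,\beta)$. Moreover, $\zeta-\tau e\sim N(0,(1-\tau^2)I)$ is independent of $(X,\beta,e)$.

*Step 2: a basic test.* Run the estimator on $(X,Y)$. A subscript $0$ will denote the first $q$ coordinates of a vector. Let $w$ be the unit vector along the component of $\hat\mu_0$ orthogonal to $Y_0$, with $w=0$ if that component vanishes. The basic test rejects when $|w^\top\zeta_0|>q^{1/4}$.

For the problem of Step 1, we have $\|e_0\|^2/q\to1$, $e_0^\top Y_0/q\to1$ and $\|Y_0\|^2/q\to1+\theta$ in probability. Since $Y_0-\hat\mu_0$ lies in the span of $Y_0$ and $w$,

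$$\|\hat\mu-X\beta\|^2\ge\|e_0-(Y_0-\hat\mu_0)\|^2\ge q/\omega-(w^\top e_0)^2-o_p(q).$$

By Markov's inequality, the left side is at most $a_1\Lambda k$ with probability at least $1-a_0/a_1-o(1)$. As $q/\omega\ge a\Lambda k$, we have $|w^\top e_0|\ge c\sqrt q$ with probability bounded away from zero. Also $w^\top\zeta_0=\tau w^\top e_0+O_p(1)$. Thus the basic test rejects with probability at least $2\pi_0$, for some constant $\pi_0>0$.

By averaging and (A.10), we can fix nonrandom values $x\sim x_0$ and $R\to1+\theta$ at which the conditional rejection probability is at least $\pi_0$. We use these two numbers as constants from now on.

*Step 3: the conditional law.* By rotational invariance, given $(x,R)$ we may write $y=\sqrt{qR}\,O_1$, where $O_1$ is the first column of a Haar orthogonal matrix $O$. Independently, $\bar\phi=\phi/\|\phi\|$ is uniform on the unit sphere. Let $h^\top$ be the first row of $O^\top W$, let $W'$ contain its other rows, and let $H=(h,\eta)\in\mathbb R^{k\times2}$. Define

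$$b=(\sqrt R,\delta)^\top,\quad \Sigma_0=(I_2+\gamma bb^\top)^{-1},\quad \Sigma_1=\{\Sigma_0^{-1}+\operatorname{diag}(\omega x,0)\}^{-1},$$

$$\alpha=\Sigma_1b,\qquad v=qx/k,\qquad \nu=(1+\omega x)^{-1}.$$

Since $u=Hb$, (A.9) shows that the following are independent given $(O,\bar\phi)$:

- (i) the $q-1$ rows of $W'$, each with law $N(0,I-(1-\nu)\bar\phi\bar\phi^\top)$;
- (ii) the vectors $H^\top o$, for $o$ in an orthonormal basis of $\bar\phi^\perp$, each with law $N(0,\Sigma_0)$;
- (iii) $H^\top\bar\phi\sim N(\sqrt{vk}\,\alpha,\Sigma_1)$.

The equation $\Sigma_1^{-1}\alpha=b$ reads $\alpha=(1-\gamma b^\top\alpha)(\nu\sqrt R,\delta)^\top$, and $0\le b^\top\alpha\le\|b\|^2$. Hence $v\alpha_1^2\sim\gamma R$ and $v\alpha_1\alpha_2\sim a(1+\theta)(2\log p/m)^{1/2}$. Put $\Psi=\Sigma_0+v\alpha\alpha^\top-I_2$. Using $\Sigma_0=I_2-\gamma bb^\top/(1+\gamma\|b\|^2)$, we find

$$\Big(\frac m{\log p}\Big)^{1/2}\Psi\to a(1+\theta)\begin{pmatrix}0&\sqrt2\\ \sqrt2&2a\sqrt\theta\end{pmatrix}. \tag{A.11}$$

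Therefore $m\|\Psi\|_F^2/(4\log p)\to\iota=a^2(1+\theta)^2(1+a^2\theta)<1$.

*Step 4: one trial of the reduction.* Take $q-1$ rows of the input of Conjecture 1. Assign its $N$ columns to distinct uniformly random positions among $p$. Let $\rho^2=(1-\nu)/(1-1/s)$. Since $\nu\asymp\gamma\gg1/s$, we have $\rho^2\le1-\nu/2$.

At a position $j$ that holds an input column $z_j$, draw independently $g_j\sim N(0,I_m)$, a standard Gaussian matrix $\Gamma_j$, and an $m\times2$ matrix $\Xi_j$ with independent $N(0,\Sigma_0)$ rows. Let $f_j=\rho g_j/\sqrt m$ if this vector has norm at most one, and let $f_j=0$ otherwise. Set

$$W_j'=z_jf_j^\top+\Gamma_j(I-f_jf_j^\top)^{1/2},\qquad H_j=\sqrt v\,g_j\alpha^\top+\Xi_j.$$

At all other positions, take $W_j'$ and $H_j$ to be standard Gaussian. Draw a Haar matrix $O$ and assemble $(W_{\rm all},\eta_{\rm all},y)$ through the relations of Step 3. Then form $(X,Y)$ as in Step 1 and apply the basic test.

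*Step 5: unplanted columns are invisible.* Suppose that $z_j$ is an independent standard Gaussian column. Then $W_j'$ is standard Gaussian and independent of $H_j$, whose rows are independent $N(0,I_2+\Psi)$ vectors. Let $P_1$ be this law of $H_j$, and let $\mathcal L$ be its likelihood ratio against the standard Gaussian law. For fixed $t>0$, a Taylor expansion and (A.11) give

$$E_{P_1}\mathcal L^t=\{\det(I+\Psi)^t\det(I-t\Psi)\}^{-m/2}=p^{t(1+t)\iota+o(1)}.$$

Choose $t$ and $\iota'$ with $(1+t)\iota<\iota'<1$. Then $P_1(\mathcal L>p^{\iota'})\le p^{-c}$.

We apply a truncated second moment argument, as in sparse detection (Ingster, 1997). Place $N'\le N$ independent draws from $P_1$ at random among $p'\ge p/2$ positions, with standard Gaussian matrices elsewhere. Conditioning each draw on $\mathcal L\le p^{\iota'}$ changes the law by at most $Np^{-c}$ in total variation. If $J$ is the overlap of two independent placements, the conditioned law has chi-squared divergence from the fully standard Gaussian law at most

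$$E(2p^{\iota'})^J-1\le(1+2p^{\iota'}N/p')^N-1=O(N^2p^{\iota'-1}).$$

Hence, under either hypothesis, all blocks built from unplanted columns can be replaced by standard Gaussian blocks at a total variation cost of at most $Np^{-c}$.

*Step 6: one trial under $H_0$.* After this replacement, $(W_{\rm all},\eta_{\rm all})$ is independent of $y$. Given the estimator's input and output, the component of $\zeta_0$ orthogonal to $Y_0$ therefore has a uniformly distributed direction in $Y_0^\perp$. We have $P(\|\zeta_0\|>2\sqrt q)\le e^{-q/2}$. A coordinate of a uniform unit vector in $\mathbb R^{q-1}$ exceeds $q^{-1/4}/2$ in absolute value with probability at most $2e^{-c\sqrt q}$. Thus one trial rejects with probability at most

$$Np^{-c}+3e^{-c\sqrt q}. \tag{A.12}$$

*Step 7: one trial under $H_1$.* Condition on $K$. Stack the $g_j$ and $\Xi_j$ of the planted columns into $g\in\mathbb R^k$ and $\Xi\in\mathbb R^{k\times2}$, and put $\bar g=g/\|g\|$. For the analysis only, consider a modified trial with two changes:

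- $\|g\|^2$ is conditioned to lie in $[k,k+1]$;
- $\Xi^\top\bar g$ is drawn from $N(0,\Sigma_1)$ instead of $N(0,\Sigma_0)$.

The conditioning event has probability at least $c/\sqrt k$. Since $\Sigma_1\preceq\Sigma_0$, the ratio of the two normal densities is at most $(\det\Sigma_0/\det\Sigma_1)^{1/2}\le\nu^{-1/2}$. The modified law of the internal random numbers thus has density at most $k$ with respect to the original law. If $\pi(z)$ and $\pi'(z)$ are the original and modified rejection probabilities for a given input $z$, then

$$\pi(z)\ge\pi'(z)/k. \tag{A.13}$$

In the modified trial, some planted $f_j$ is set to zero with probability at most

$$ks\,P(\chi_m^2>m/\rho^2)\le ks\,e^{-cm\nu^2}\le ks\,p^{-c}\to0.$$

Otherwise, given $g$, the planted part of $W'$ has independent rows with law $N(0,I-(1-\nu)gg^\top/k)$, and it is independent of $H$. Identify $\bar\phi$ with the uniform vector $\bar g$, and compare with Step 3.

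- In (i), only the variance along $\bar g$ differs, and it lies in $[\nu-1/k,\nu]$. The Kullback–Leibler divergence is $O\{q/(k\nu)^2\}=O\{1/(s\log p)\}$.
- Part (ii) holds exactly.
- In (iii), the mean is $\sqrt v\,\|g\|\alpha$. The divergence is at most $v\,b^\top\alpha/(8k)=O(1/k)$.

Together with Step 5, this shows that the modified trial produces the conditional law of Step 3 up to $o(1)$ in total variation. Hence $E\pi'(z)\ge\pi_0-o(1)$. By (A.13), the input satisfies $\pi(z)\ge\pi_0/(2k)$ with probability at least $\pi_0/2-o(1)$.

*Step 8: the final test.* Use $\lceil\log s\rceil$ disjoint batches of $q-1$ rows. Run $k^2$ independent trials on each batch, and reject if any trial rejects. Under $H_0$, the error probability tends to zero by (A.12) and $\log s=o(\log p)$. Under $H_1$, the batches are independent given $K$, and each leads to rejection with probability at least $\pi_0/2-o(1)$. So the power tends to one.

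The test uses $O(sm\log s)\le s^{2-\vartheta}$ rows. Its running time is polynomial in $p$, and hence $\exp(s^{o(1)})$. This contradicts Conjecture 1. □

**Low-degree evidence for Conjecture 1.** Let $\mathcal A_\ell$ be the supremum of $(E_{H_1}F)^2/E_{H_0}F^2$ over nonzero polynomials $F$ of degree at most $\ell$ in the input. The formula of Bandeira et al. (2020), in the form given by Ding et al. (2021), is

$$\mathcal A_\ell=E\sum_{0\le i\le\ell/2}\frac1{i!}\Big\{\prod_{j=0}^{i-1}\Big(\frac r2+j\Big)\Big\}\Big\{\Big(1-\frac1s\Big)\frac Js\Big\}^{2i},$$

where $J$ is the overlap of two independent copies of $K$. For $j\ge1$, we have $P(J=j)\le\binom sj(s/N)^j\le1/(s\,j!)$. Dobinski's formula for the Bell numbers then gives $EJ^{2i}\le3(2i)^{2i}/s$ for $i\ge1$. Therefore

$$\mathcal A_\ell\le1+\frac3s\sum_{i\ge1}\Big\{\frac{(r+\ell)\ell^2}{s^2}\Big\}^i=1+o(1)$$

whenever $r\le s^{2-\vartheta}$ and $\ell\le s^{\vartheta/3}$. This supports the conjecture but does not prove it.
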